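\documentclass[conference]{IEEEtran}
\usepackage{cite,amssymb,amsthm}
\usepackage[cmex10]{amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\pE}{\widetilde{\operatorname{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{conj}{Conjecture}

\begin{document}
\title{Sketching Covariance Matrices Whose Sparse Factors Have Different
Supports: An Estimator and a Conditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many sketches a polynomial-time estimator needs to approximate an
$N\times N$ covariance matrix that is close to a sum of $R$ rank-one terms,
each with its own support of size $K$. Exhaustive search needs about $KR$
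sketches, whereas earlier efficient methods use at least $KR\min\{K,R\}$. For
$R\le K^2$ we give non-adaptive rank-one sketches and a polynomial-time
estimator that reach any fixed relative accuracy. Up to logarithms, the number
of sketches is $K^{2/3}R^{5/3}$ when $R\ge K$ and $KR^{4/3}$ when $R\le K$. The
guarantee holds with high probability for each fixed matrix of known scale, and
it tolerates modeling error in the Frobenius norm. We then assume the conjecture
that no efficient test beats the spectral threshold for a sparse vector planted
in a random subspace. For polynomially related parameters with
$\sqrt K\ll R\le K^2$ and $KR\le N^{3/2}$, we show that every polynomial-time
method with such a tolerance needs $K^{2/3}R^{5/3}N^{-o(1)}$ linear
measurements, even if it designs them adaptively. Under the conjecture, this
determines the exponent for $K\le R\le K^2$. At $R=K$ the cost is $K^{7/3}$,
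compared with $K^2$ for exhaustive search and $K^3$ for earlier methods.
\end{abstract}

\section{Introduction}

We study the estimation of a covariance matrix $\Sigma\approx UU^\T$ from
sketches when each of the $R$ columns of $U$ has $K$ nonzero entries. If the
columns share one support, Bahmani and Romberg \cite{BR} showed that nested
rank-one sketches allow efficient recovery from $O(KR\log N)$ measurements,
essentially the number of parameters. In that model, a good choice of
measurements makes efficiency almost free. Much less is known when each column
has its own support, as in sparse matrix factorization \cite{ROV}. Applying
\cite{BR} to the union of the supports costs $O(KR^2\log N)$ sketches, and
treating $\Sigma$ as a sparse matrix costs $O(K^2R\log N)$
\cite[Thm.~3]{CCG}. The designed sketches of \cite{LV} have size $O(K^2R)$ for
constant $R$. Up to logarithms, Woodruff and Yasuda \cite{WY} use $KR$ linear
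measurements in exponential time, and $KR^2$ or $K^2R^2$ in polynomial time,
depending on the error guarantee.

We show that design gains a polynomial factor over these efficient methods but,
under a hardness conjecture, cannot reach $KR$ once $R\gg\sqrt K$. The table
gives the number of measurements for the approximate recovery problem of
Section~\ref{sec:model}, up to factors $N^{o(1)}$.
\begin{center}\small
\begin{tabular}{lcc}
\hline
 & $\sqrt K\ll R\le K$ & $K\le R\le K^2$\\
\hline
Exhaustive search & $KR$ & $KR$\\
Earlier, efficient & $KR^2$ & $K^2R$\\
Theorem~\ref{thm:upper}, efficient & $KR^{4/3}$ & $K^{2/3}R^{5/3}$\\
Conditional lower bound & $K^{2/3}R^{5/3}$ & $K^{2/3}R^{5/3}$\\
\hline
\end{tabular}
\end{center}

As in \cite{BR,CCG}, a sketch is a number
\begin{equation}\label{eq:sketch}
 y[\ell]=a_\ell^\T\Sigma a_\ell,\qquad \ell=1,\dots,L,
\end{equation}
which is acquired by averaging $\langle x_t,a_\ell\rangle^2$ over data vectors
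$x_t$. Our estimator never finds the factors. It reads a few rows and a few
columns of a randomly compressed version of $\Sigma$, and predicts each remaining
entry with a semidefinite program. Sum-of-squares relaxations of small Rademacher
width were used for prediction by Barak and Moitra \cite{BM} and, for sparse
dictionaries, by Hazan and Ma \cite{HM}. Leave-one-out symmetry is also
classical \cite{HLW}. Our exponent comes from using that symmetry in the rows
and the columns at once, together with a sharper certificate for sparse
quadratic forms (Lemma~\ref{lem:width}).

\subsection{Data model}\label{sec:model}

Let $\cC(K,R)$ be the set of matrices $UU^\T$, where $U\in\R^{N\times R}$ has at
most $K$ nonzero entries in each column and $\|U\|_F\le1$. The supports may
overlap arbitrarily, and the columns need not be orthogonal. The target $\Sigma$
is any positive semidefinite matrix with $\tr\Sigma\le1$. Its modeling error is
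\[
 \dist(\Sigma)=\min_{\Sigma_0\in\cC(K,R)}\|\Sigma-\Sigma_0\|_F .
\]
We want an estimate, of any form, that obeys
\begin{equation}\label{eq:goal}
 \|\widehat\Sigma-\Sigma\|_F\le \Lambda\dist(\Sigma)+\frac{\delta}{\sqrt R}
\end{equation}
with $\Lambda=N^{o(1)}$. A member of $\cC(K,R)$ with unit trace has Frobenius
norm at least $R^{-1/2}$, so for such a matrix \eqref{eq:goal} gives relative
error $\delta$.

This goal differs from the one in \cite{BR}. It allows a matrix that fits the
model only approximately. On the other hand, it does not demand exact recovery,
and we ask for it for each fixed $\Sigma$ rather than for all $\Sigma$ at once.

\subsection{Choosing the sketching vectors}\label{sec:design}

Two sketches, with $a=p\pm q$, determine the bilinear form $p^\T\Sigma q$, so we
only list bilinear forms. A \emph{hashing matrix} $\Psi\in\R^{n\times N}$
\cite{CCF} has one nonzero entry $\epsilon_i=\pm1$ in column $i$, located in row
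$h(i)$. All signs and locations are independent and uniform. Gaussian vectors
and matrices have independent standard entries unless stated otherwise.

We describe the scheme for $\delta=2$; other values follow by enlarging $K$ and
$R$. Assume $R\le K^2$. For a large absolute constant $C_1$, put
\begin{gather*}
 \tau=\lceil\log^{C_1}N\rceil,\qquad m=\lceil R\log^2N\rceil,\\
 M=\big\lceil\tau^{11}(R\min\{K,R\})^{2/3}\big\rceil\ \ge\ \tau^{11}R .
\end{gather*}
There is one round for each $D=1,\frac12,\frac14,\dots$ with $D\ge R^{-1/2}$.
Let $\beta=D/\sqrt{\tau KR}$. Each round uses three groups of measurements,
drawn independently of each other and of the other rounds.
\begin{enumerate}
\item We measure $\Psi\Sigma\omega$ for $O(\log N)$ hashing matrices with
$16\tau KR$ rows and $\lceil\log^2N\rceil$ Gaussian vectors $\omega$.
\item We draw a Gaussian $\Omega\in\R^{N\times m}$. For each \emph{level}
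$b=2\beta,4\beta,\dots$ with $b\le4D$, we set
\[
 n=\lceil\tau D^2/b^2\rceil,\qquad c=\lceil M\max\{K,R\}/n\rceil .
\]
We draw a hashing matrix $\Psi$ with $n$ rows, Gaussian vectors
$\omega_2,\dots,\omega_c$, and independent uniform indices
$j_2,\dots,j_M\in\{1,\dots,n\}$. We measure the vectors
$\Psi\Sigma\omega_2,\dots,\Psi\Sigma\omega_c$ in full, and the rows
$j_2,\dots,j_M$ of $\Psi\Sigma\Omega$.
\item We measure $\Phi_1\Sigma\Phi_2^\T$, where $\Phi_1,\Phi_2\in\R^{4m\times N}$
have independent $\mathrm{Normal}(0,\frac1{4m})$ entries.
\end{enumerate}
For validation we also measure $p^\T\Sigma q$ for $\lceil\log^3N\rceil$
independent Gaussian pairs. None of these choices depends on $\Sigma$. Since
$n\le\tau^2KR$, the total number of sketches is $M\max\{K,R\}$ times a power of
$\log N$.

\subsection{Estimating the covariance}\label{sec:algorithm}

We first define a convex relaxation of the sparse rank-one matrices. For
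$1\le s\le M$, let $\mathcal P_s$ be the set of linear functionals $\pE$ on
polynomials of degree at most $16$ in $x\in\R^M$ such that $\pE1=1$,
$\pE f^2\ge0$ whenever $\deg f\le8$, and $\pE$ vanishes on all multiples of
$x_i^3-x_i$ and of $\|x\|_2^2-s$. Let $\cB_s$ consist of the
$Y\in\R^{M\times c}$ for which
\begin{equation}\label{eq:body}
 \begin{bmatrix}\pE[xx^\T]/s&Y\\ Y^\T&W\end{bmatrix}\succeq0,\qquad \tr W\le1
\end{equation}
for some $\pE\in\mathcal P_s$ and some $W$. Finally, let
\[
 \cB(k)=\sqrt{1+\log k}\;\operatorname{conv}\bigcup_{s\le\min\{k,M\}}\cB_s .
\]
This set is compact, convex, and invariant under permutations of rows and of
columns. Euclidean projection onto it is a semidefinite program of polynomial
size. As is customary, we ignore numerical precision.

A round receives an estimate $A$, initially zero, and returns a new estimate
$A'$. Since $A$ is known, every measurement of $\Sigma$ gives the same measurement
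of $\Delta=\Sigma-A$. We write $\Delta_i$ for the $i$th row of $\Delta$.

\begin{enumerate}
\item \textbf{Row sorting stage}: For each $\omega$ in the first group, estimate
$(\Delta\omega)_i$ by the median of $\epsilon_i(\Psi\Delta\omega)_{h(i)}$ over
the hashing matrices. Let $d_i$ be the root mean square of these estimates over
$\omega$. For each level put $I_b=\{i:b<d_i\le2b\}$.

\item \textbf{Prediction stage}: We form an estimate $\widehat F$ of
$\Sigma\Omega$, one entry at a time. Rows in no $I_b$ are copied from $A\Omega$.
For $i\in I_b$ and a column $\omega$ of $\Omega$, use the measurements of level
$b$ and put $j_1=h(i)$ and $\omega_1=\omega$. Every entry of
\begin{equation}\label{eq:X}
 X=\big[(\Psi\Sigma\omega_q)_{j_p}\big]_{p\le M,\;q\le c}
\end{equation}
other than $X_{11}$ has been measured. Replace $X_{11}$ by
$(\Psi A\omega)_{j_1}$, add $\sigma G$ for a fresh Gaussian matrix $G$, and
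project onto $\theta\cB(k)$, where
\[
 \sigma=b\log N,\quad \theta=\tau^2\sqrt{Mc/n},\quad k=\lceil2KM/n\rceil .
\]
Let $z$ be the $(1,1)$ entry of the projection. Clip the correction
$\epsilon_i(z-(\Psi A\omega)_{j_1})$ to $[-\sigma,\sigma]$ and add it to
$(A\omega)_i$. The result is the estimate of $(\Sigma\omega)_i$.

\item \textbf{Low-rank estimation stage}: Let $V$ be an orthonormal basis for
the range of $\widehat F$. As in \cite{TYUC}, set
\[
 A'=V(\Phi_1V)^\dagger\,(\Phi_1\Sigma\Phi_2^\T)\,(\Phi_2V)^{\dagger\T}V^\T .
\]
\end{enumerate}
The output $\widehat\Sigma$ is the iterate $A$, the zero matrix included, that
minimizes the mean of $(p^\T(\Sigma-A)q)^2$ over the validation pairs.

\subsection{Noise magnitude}

We state the results for the exact values \eqref{eq:sketch}. If each sketch is
averaged over its own batch of $N^{O(1)}$ Gaussian samples, then with high
probability all errors are below any prescribed inverse power of $N$. Such errors
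do not affect the proof of Theorem~\ref{thm:upper}, because the measurements
enter only through averages, medians, projections and well-conditioned linear
maps, and the three groups remain independent. We do not try to minimize the
number of samples. The polynomial and logarithmic factors are far too large for
practical use, and we report no simulations.

\subsection{Hardness assumption}

The lower bound rests on the planted sparse vector problem, in the Gaussian basis
model of \cite{MW}. Fix $\alpha_1,\alpha_2\in(0,1)$ and $\gamma>0$. In dimension
$n$, let $r=\lceil n^{\alpha_2}\rceil$ and $\nu=n^{-\gamma}$. Let $u\in\R^n$ have
independent entries that are zero with probability $1-n^{\alpha_1-1}$ and are
otherwise $\pm n^{(1-\alpha_1)/2}$ with a random sign. Put
$w=\sqrt{1-\nu^2}\,u+\nu g$ with $g$ Gaussian. We observe $Y\in\R^{n\times r}$.
Under the \emph{null} law, $Y$ is Gaussian. Under the \emph{planted} law,
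$Y=[w,g_2,\dots,g_r]\,O$, with independent Gaussian $g_j$ and a uniformly random
orthogonal $O$.

\begin{conj}\label{conj}
If $\alpha_1+\alpha_2>3/2$, then there is a $\gamma>0$ for which no randomized
polynomial-time test has acceptance probabilities under the two laws that differ
by at least $1/2$ for infinitely many $n$.
\end{conj}

Spectral methods succeed when $\alpha_1+\alpha_2<3/2$ \cite{HSSS,MW}. Mao and
Wein \cite{MW} proved that low-degree polynomials fail on the other side of this
threshold, even for $\nu=0$. The noise $\nu$ excludes the lattice algorithms of
\cite{ZSWB,DK}, which need nearly exact data.

\section{Analysis}\label{sec:analysis}

The first theorem bounds the error of the estimator above.

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for large $N$.
Let $K,R\le N$, $R\le K^2$ and $1/N\le\delta\le1$. There are
\[
 L\le\delta^{-4}(\log N)^C\max\{K,R\}\,(R\min\{K,R\})^{2/3}
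\]
random non-adaptive sketching vectors and a randomized polynomial-time estimator
such that, for each fixed $\Sigma\succeq0$ with $\tr\Sigma\le1$, the bound
\eqref{eq:goal} holds with $\Lambda=(\log N)^C$ with probability $1-o(1)$.
\end{thm}

The second theorem applies to every efficient design.

\begin{thm}\label{thm:lower}
Assume Conjecture~\ref{conj}. Let $K=\lceil N^\kappa\rceil$ and
$R=\lceil N^\rho\rceil$ for constants $\kappa,\rho\in(0,1)$ with
$\kappa/2<\rho\le2\kappa$ and $\kappa+\rho\le3/2$. Suppose that a randomized
polynomial-time algorithm makes at most $L$ exact, adaptively chosen linear
measurements $\langle A_\ell,\Sigma\rangle$. Suppose also that for every
$\Sigma\succeq0$ with $\tr\Sigma\le1$ it achieves \eqref{eq:goal} with $\delta=1$
and $\Lambda=N^{o(1)}$, with probability at least $2/3$. Then
\[
 L\ge K^{2/3}R^{5/3}N^{-o(1)} .
\]
\end{thm}

The two bounds agree when $K\le R\le K^2$. For $R\ll K$ they do not, and the
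exponent there remains open. Theorem~\ref{thm:lower} uses the tolerance to
modeling error, so it says nothing about methods that are required to work only
when $\dist(\Sigma)=0$. If the conjecture holds against polynomial-size circuits,
the same proof covers designs found by unlimited precomputation.

\subsection{Accuracy of the estimator}

Write $\Sigma=UU^\T+E$ with $UU^\T\in\cC(K,R)$ and
$\eta=\|E\|_F=\dist(\Sigma)$. The notation $f\lesssim g$ means
$f\le(\log N)^{C'}g$, where the absolute constant $C'$ does not depend on $C_1$.

Call a round \emph{valid} if $\|\Delta\|_F\le D$, $D\ge\tau\eta$, and the set $S$
of rows on which $U$ or $A$ is nonzero has at most $(1+\log_2(1/D))KR$ elements.
We claim that, with probability $1-O(\log^{-3}N)$, a valid round returns $A'$
with $\|\Sigma-A'\|_F\le D/2$ and adds at most $KR$ rows to $S$.

In the first stage, Chebyshev's inequality shows that one hashing matrix
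estimates $(\Delta\omega)_i$ to within $2\|\Delta\omega\|_2/\sqrt{16\tau KR}$ with
probability at least $3/4$. Hence, with probability $1-O(1/N)$, all the medians
have this accuracy. With the same probability, the root mean square of
$(\Delta\omega)_i$ over $\omega$ is within a factor $2$ of $\|\Delta_i\|_2$ for
every $i$. Therefore
\begin{equation}\label{eq:rows}
 \tfrac12\|\Delta_i\|_2-\beta\le d_i\le2\|\Delta_i\|_2+\beta .
\end{equation}
We condition on such an outcome of the first stage. It gives
\begin{equation}\label{eq:level}
 b/4\le\|\Delta_i\|_2\le5b\ \ (i\in I_b),\qquad |I_b|\le16D^2/b^2 .
\end{equation}
Outside $S$ we have $\Delta_i=E_i$. So at most $4\eta^2/\beta^2\le KR$ rows
outside $S$ belong to a level, and only these can be added to $S$.

A row in no level has $\|\Delta_i\|_2\le6\beta$. Such rows contribute at most
$36\beta^2|S|+\eta^2\lesssim D^2/\tau$ to the expected squared error of a column
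of $\widehat F$. The other rows are covered by the next lemma, whose proof is in
Section~\ref{sec:lemmas}.

\begin{lem}\label{lem:predict}
In a valid round in which \eqref{eq:rows} holds, for every level $b$ and every
$q\le m$,
\[
 \sum_{i\in I_b}\E\,(\widehat F-\Sigma\Omega)_{iq}^2\lesssim\tau^{-1/2}D^2 .
\]
\end{lem}

There are $O(\log N)$ levels, and $\E\|E\Omega\|_F^2=m\eta^2$. By Markov's
inequality, with probability $1-O(\log^{-3}N)$,
\[
 \|\widehat F-UU^\T\Omega\|_F\lesssim\sqrt m\,\tau^{-1/4}D .
\]
Let $Q$ be an orthonormal basis for the range of $U$, and let $P=VV^\T$. With
probability $1-O(1/N)$ the smallest singular value of $Q^\T\Omega$ is at least
$\sqrt m/2$. Since $UU^\T=UU^\T\Omega(Q^\T\Omega)^\dagger Q^\T$ and
$(I-P)\widehat F=0$, we obtain
\[
 \|\Sigma-P\Sigma P\|_F\le2\|(I-P)\Sigma\|_F\lesssim\tau^{-1/4}D .
\]
With probability $1-O(1/N)$, both $\Phi_1V$ and $\Phi_2V$ have smallest singular
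value at least $1/4$. The third stage then reproduces $P\Sigma P$ exactly, so
\[
 \|A'-P\Sigma P\|_F\le16\,\|\Phi_1(\Sigma-P\Sigma P)\Phi_2^\T\|_F .
\]
The last norm has mean square $\|\Sigma-P\Sigma P\|_F^2$. Another use of Markov's
inequality gives $\|A'-\Sigma\|_F\lesssim\tau^{-1/4}D$, which is at most $D/2$
when $C_1$ is large. This proves the claim.

Initially $\|\Delta\|_F\le1$. By induction, with probability $1-o(1)$ every round
with $D\ge\tau\eta$ is valid and halves the error bound. Some iterate thus has
error at most $\max\{\tau\eta,R^{-1/2}\}$. For a fixed matrix $B$, the variable
$(p^\T Bq)^2$ has mean $\|B\|_F^2$ and second moment at most $9\|B\|_F^4$. By
Chebyshev's inequality, with probability $1-o(1)$ validation estimates all the
squared errors to within a factor $2$. Hence
\[
 \|\widehat\Sigma-\Sigma\|_F\le2\tau\eta+2/\sqrt R .
\]
For general $\delta$, run the scheme with $(tK,t^2R)$ in place of $(K,R)$, where
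$t=\lceil2/\delta\rceil$. This can only decrease $\eta$, and it multiplies the
number of sketches by $O(t^4)$. Theorem~\ref{thm:upper} follows.

\subsection{The lower bound}

To prove Theorem~\ref{thm:lower}, we hide an instance of the planted problem
among many sparse vectors of our own. An accurate estimate must retain almost all
of the sparse vectors, the planted one included. A short sketch cannot also
retain the Gaussian vectors. The symbols $n,m,P,G$ are local to this subsection.

Suppose that $L\le K^{2/3}R^{5/3}N^{-21\zeta}$ for some $\zeta>0$ and infinitely
many $N$. We may take $\zeta$ as small as we like. Put
$a=\frac23(\kappa+\rho)-9\zeta$ and
\begin{gather*}
 n=\lfloor N^a\rfloor,\quad J=\lfloor N^{\rho-10\zeta}\rfloor,\quad
 m=\lfloor N^{\rho-11\zeta}\rfloor,\\
 \alpha_1=(\kappa-\zeta)/a,\qquad\alpha_2=(\rho-12\zeta)/a .
\end{gather*}
For small $\zeta$, the hypotheses give $n\le N$, $\alpha_1,\alpha_2\in(0,1)$ and
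$\alpha_1+\alpha_2>3/2$. The ratios $r/m$, $m/J$, $J/n$, $J/R$ and $L/(nm)$ are
all $N^{-\Omega(1)}$. Take $\gamma$ from Conjecture~\ref{conj}.

Given $Y$, draw independent copies $w_2,\dots,w_J$ of $w$ and a Gaussian
$G'\in\R^{n\times(m-r)}$. Draw also a standard Gaussian element $Z$ of the space
of symmetric $n\times n$ matrices with the Frobenius inner product. Form
\begin{gather*}
 H=YY^\T+G'G'^\T+\sum_{j=2}^Jw_jw_j^\T,\\
 \Sigma=\frac{H}{3nJ}+N^{-4}I_n+N^{-5}Z,
\end{gather*}
and pad $\Sigma$ with zeros to size $N\times N$. Run the algorithm on $\Sigma$,
within its time and measurement limits. Let $\widehat H$ be $3nJ$ times the
leading $n\times n$ block of its output, and let $P$ project onto the top $2J$
left singular vectors of $\widehat H$. The test accepts if the spectral norm
$\|PY\|$ is at least $\sqrt n/2$.

\emph{The planted law.} Here $H=\sum_{j=1}^Jw_jw_j^\T+GG^\T$, where $w_1$ is the
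planted vector and $G\in\R^{n\times(m-1)}$ is an independent Gaussian matrix. Let
$u_j$ be the sparse vector from which $w_j$ was formed. With probability
$1-o(1)$ we have $\Sigma\succeq0$, $\tr\Sigma\le1$, and
$\sum_ju_ju_j^\T/(3nJ)\in\cC(K,R)$. The matrices $w_jw_j^\T-u_ju_j^\T$ are
independent and centered, with mean squared Frobenius norm $O(\nu^2n^2)$. Also
$\E\|GG^\T\|_F^2=O(mn^2)$. Hence
$\dist(\Sigma)\le N^{-\Omega(1)}/\sqrt J$ with probability $1-o(1)$.

It follows from \eqref{eq:goal} that $\|\widehat H-H\|_F=o(n\sqrt J)$ with
probability at least $2/3-o(1)$. Since $H$ has rank at most $2J$, we have
$\|(I-P)H\|_F\le2\|\widehat H-H\|_F$. On this event, therefore,
\begin{align*}
 \sum_{j=1}^J\|(I-P)w_j\|_2^2&\le\tr((I-P)H)\\
 &\le\sqrt{2J}\,\|(I-P)H\|_F=o(nJ).
\end{align*}
The event and $P$ are both symmetric in $w_1,\dots,w_J$, which are independent
and identically distributed. So the probability that the event holds and
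$\|(I-P)w_1\|_2>\sqrt n/4$ is $o(1)$. Moreover $\|w_1\|_2^2/n\to1$ in
probability, and $\|PY\|\ge\|Pw_1\|_2$. The test accepts with probability at
least $2/3-o(1)$.

\emph{The null law.} Now $G=[Y,G']$ is an $n\times m$ Gaussian matrix. Condition
on the coins of the algorithm. Restrict each $A_\ell$ to the leading block,
symmetrize it, and orthonormalize it against the earlier ones, discarding
dependent measurements. This loses no information. Each answer is then a signal
with second moment $O(1)$ plus fresh Gaussian noise of variance $N^{-10}$. The
capacity bound for a Gaussian channel and the chain rule give the mutual
information bound $I(G;P)=O(L\log N)$.

For a fixed projection $P_0$ of rank $2J$ we have
$\E\exp(\|P_0G\|_F^2/4)=2^{Jm}$. The Donsker--Varadhan inequality, used as in
\cite{RZ}, yields
\[
 \E\|PG\|_F^2\le4\,I(G;P)+4Jm\log2=o(nm).
\]
The projection $P$ depends on $G$ only through $GG^\T$. So $PY$ has the same law
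as $PGW(W^\T W)^{-1/2}$, with an independent Gaussian $W\in\R^{m\times r}$. By
Chevet's inequality,
\[
 \E\|PGW\|\le\E\|PG\|_F+\sqrt r\,\E\|G\|=o(\sqrt{nm}).
\]
The smallest singular value of $W$ is at least $\sqrt m/2$ with probability
$1-o(1)$. The test therefore accepts with probability $o(1)$. This contradicts
Conjecture~\ref{conj} and proves Theorem~\ref{thm:lower}.

\subsection{Proofs of the lemmas}\label{sec:lemmas}

Lemma~\ref{lem:predict} depends on the following two properties of $\cB(k)$,
which we prove last.

\begin{lem}\label{lem:width}
Let $M,c\le N^{O(1)}$ and $k\le3c$. The set $\cB(k)$ contains $uv^\T$ whenever $u$
is $k$-sparse and $\|u\|_2,\|v\|_2\le1$. For a Gaussian $G\in\R^{M\times c}$, its
width $\lambda=\E\sup_{Y\in\cB(k)}\langle G,Y\rangle$ obeys
\[
 \lambda^2\lesssim c+\sqrt{kc}\,M^{1/4}.
\]
\end{lem}

For $\sqrt M\ll k$ and $M\ll c^2$, the second term is smaller than both
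$k\sqrt c$ and $c\sqrt k$. These are the values given by the usual entrywise and
fourth-moment certificates; see \cite{DKNS} for certificates of that kind.

\begin{proof}[Proof of Lemma~\ref{lem:predict}]
We have $KM/n\ge\tau^9$, and so $k/c\le3\min\{K,R\}/R$. By Lemma~\ref{lem:width}
and the choice of $M$,
\begin{equation}\label{eq:lambda}
 \frac{\lambda^2R}{Mc}\lesssim\frac RM+\frac{\sqrt{R\min\{K,R\}}}{M^{3/4}}
 \lesssim\tau^{-8}.
\end{equation}

\emph{An ideal experiment.} Let $j_1$ be uniform and independent of everything
else, and keep the true entry $X_{11}$ in \eqref{eq:X}. Let $\Pi$ be the
projection onto $\theta\cB(k)$, and put $\widehat X=\Pi(X+\sigma G)$.

Define $X^0$ by \eqref{eq:X} with $UU^\T$ in place of $\Sigma$. Then
$\E\|X-X^0\|_F^2=Mc\,\eta^2/n$. If $u_1,\dots,u_R$ are the columns of $U$, then
$X^0=\sum_t\tilde u_tv_t^\T$, where
\[
 \tilde u_t=\big((\Psi u_t)_{j_p}\big)_{p\le M},\qquad
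 v_t=\big(\langle u_t,\omega_q\rangle\big)_{q\le c}.
\]
Each $\Psi u_t$ is $K$-sparse. By the Chernoff bound, all the $\tilde u_t$ are
$k$-sparse except with probability $Re^{-\tau^9/3}$. Furthermore
$\E\|\tilde u_t\|_2^2=(M/n)\|u_t\|_2^2$ and $\E\|v_t\|_2^2=c\|u_t\|_2^2$, so
$\E\sum_t\|\tilde u_t\|_2\|v_t\|_2\le\sqrt{Mc/n}$. The event
$\mathcal E=\{X^0\in\theta\cB(k)\}$ thus fails with probability $O(\tau^{-2})$.

On $\mathcal E$, the matrix $\widehat X^0=\Pi(X^0+\sigma G)$ satisfies
$\|\widehat X^0-X^0\|_F^2\le\sigma\langle G,\widehat X^0-X^0\rangle$, and the
right side has mean at most $\sigma\theta\lambda$ over $G$. Since $\Pi$ is
$1$-Lipschitz,
\[
 \E\big[\|\widehat X-X\|_F^2\,1_{\mathcal E}\big]
 \le2\sigma\theta\lambda+8Mc\,\eta^2/n .
\]
The whole experiment, including $\mathcal E$, is invariant under permutations of
the rows and of the columns. All $Mc$ entries therefore have the same mean
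squared error. Using \eqref{eq:lambda}, $n\ge\tau D^2/b^2$ and
$D\ge\max\{R^{-1/2},\tau\eta\}$, we find
\[
 \E\big[(\widehat X_{11}-X_{11})^2\,1_{\mathcal E}\big]
 \lesssim\frac{b}{\tau^2\sqrt{nR}}+\frac{\eta^2}n\lesssim\tau^{-5/2}b^2 .
\]
Let $\pi_j$ be the probability that $|\widehat X_{11}-X_{11}|>\tau^{-1/4}b$,
given $\Psi$ and $j_1=j$. Markov's inequality gives
\begin{equation}\label{eq:ideal}
 \E\sum_{j=1}^n\pi_j\lesssim\tau^{-2}n\lesssim\tau^{-1}D^2/b^2 .
\end{equation}

\emph{The actual experiment.} Fix $i\in I_b$, and put $f=(\Delta\omega)_i$ and
$f'=\epsilon_i(\Psi\Delta\omega)_{h(i)}$. The matrix that the algorithm projects
differs from the ideal one, with $j_1=h(i)$, by a shift of size $|f'|$ in a single
entry. Condition on everything except $G$. If $|f'|\le\sigma$, the likelihood
ratio between the two Gaussian laws has second moment at most $e$. By the
Cauchy--Schwarz and Jensen inequalities,
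\begin{equation}\label{eq:change}
 \Pr\big(|z-X_{11}|>\tau^{-1/4}b,\ |f'|\le\sigma\ \big|\ \Psi\big)
 \le\sqrt{e\,\pi_{h(i)}} .
\end{equation}

Call $i$ \emph{bad} if $|f-f'|>\tau^{-1/4}b$, or if another member of $I_b$ is
hashed to $h(i)$, or if the event in \eqref{eq:change} occurs. Since
$\E(f-f')^2\le D^2/n\le b^2/\tau$, the first case has probability at most
$\tau^{-1/2}$. The second has probability at most $|I_b|/n\le16/\tau$. The
remaining rows have distinct values $h(i)$, so the sum of \eqref{eq:change} over
them is at most $(e|I_b|\sum_j\pi_j)^{1/2}$. By \eqref{eq:level} and
\eqref{eq:ideal}, the expected number of bad rows is
$\lesssim\tau^{-1/2}D^2/b^2$.

The error in row $i$ is the difference between the clipped correction and $f$.
When $|f|\le\sigma/2$, it is at most $2\sigma$ for a bad row and at most
$2\tau^{-1/4}b$ for any other row. The variable $f$ is Gaussian with variance at
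most $25b^2$, so the event $|f|>\sigma/2$ adds at most $b^2/N$ to the mean squared
error. Summing over $I_b$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
If $x\in\{0,\pm1\}^M$ has $s$ nonzero entries, then evaluation at $x$ belongs to
$\mathcal P_s$, and $xv^\T/\sqrt s\in\cB_s$. Let $u^*_1\ge u^*_2\ge\cdots$ be the
magnitudes of the entries of $u$, followed by zeros. Then
$u=\sum_{s\le k}(u^*_s-u^*_{s+1})x^{(s)}$, where $x^{(s)}$ holds the signs of the
$s$ largest entries. The first assertion follows from
\[
 \sum_{s\le k}(u^*_s-u^*_{s+1})\sqrt s\le\sum_{s\le k}\frac{u^*_s}{\sqrt s}
 \le\sqrt{1+\log k}.
\]

By the contraction principle we may replace $G$ by a matrix of independent random
signs, at the cost of a factor $O(\sqrt{\log N})$ in $\lambda$. Let $g_i\in\R^c$
be its rows, and let $\Gamma=GG^\T-cI$, which has zero diagonal. Factoring the
matrix in \eqref{eq:body} shows that every $Y\in\cB_s$ obeys $\|Y\|_F\le1$ and
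\[
 \langle G,Y\rangle^2\le c+\pE[x^\T\Gamma x]/s .
\]
It is therefore enough to show that, outside an event whose probability is a
sufficiently small inverse power of $N$,
\begin{equation}\label{eq:cert}
 \big(\pE[x^\T\Gamma x]/s\big)^4\lesssim s^2Mc^2
\end{equation}
for all $s\le\min\{3c,M\}$ and $\pE\in\mathcal P_s$. We may assume that
$|\Gamma_{ij}|\lesssim\sqrt c$ for all $i,j$.

\emph{Reduction to four-cycles.} Put $\chi_i=x_i^2$ and
$B=\diag(\chi)\Gamma\diag(\chi)$. Under $\pE$ we may substitute $\chi_ix_i=x_i$,
$\chi_i^2=\chi_i$ and $\sum_i\chi_i=s$. Two applications of the Cauchy--Schwarz
inequality for $\pE$ give
\[
 \big(\pE[x^\T Bx]\big)^4\le s^2\big(\pE\langle B^2,xx^\T\rangle\big)^2
 \le s^4\,\pE\tr B^4 .
\]
So the left side of \eqref{eq:cert} is at most
\begin{equation}\label{eq:cycles}
 \pE\tr B^4=\sum_{i,p,j,q}\pE[\chi_i\chi_p\chi_j\chi_q]\,
 \Gamma_{ip}\Gamma_{pj}\Gamma_{jq}\Gamma_{qi}.
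\end{equation}
The weights $\pE[\chi_i\chi_p\chi_j\chi_q]$ are nonnegative and sum to $s^4$.
Hence \eqref{eq:cycles} is $\lesssim s^4c^2$. This proves \eqref{eq:cert} when
$M>c^2$, since then $s^2\le9M$.

Now let $M\le c^2$. A nonzero term with a repeated index has $i=j$ or $p=q$.
These terms have total weight at most $2s^3$ and contribute $\lesssim s^3c^2$.
For distinct indices, put $H_i=g_ig_i^\T-I$, which has zero diagonal. Then
\[
 \Gamma_{ip}\Gamma_{pj}\Gamma_{jq}\Gamma_{qi}
 =\tr\big[(I+H_i)(I+H_p)(I+H_j)(I+H_q)\big].
\]
Expand the product. Since $\tr I=c$, $\tr H_i=0$ and
$|\tr H_iH_j|=|\Gamma_{ij}^2-c|\lesssim c$, the terms with at most two factors
$H$ contribute $\lesssim s^4c$. For the others, define matrices
\begin{align*}
 \Theta_3[i,(p,j)]&=\tr(H_iH_pH_j),\\
 \Theta_4[(i,j),(p,q)]&=\tr(H_iH_pH_jH_q),
\end{align*}
with zero entries wherever two indices coincide. The rows of $\Theta_4$ are
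indexed by \emph{opposite} vertices of the cycle; a similar choice of flattening
is used for tensors in \cite{HSS}. We have $\pE\|\chi\|_2^2=s$ and
$\pE\|\chi\otimes\chi\|_2^2=s^2$. In a term with three factors $H$, the sum over
the unused index gives a factor $s-3$. Therefore
\begin{equation}\label{eq:total}
 \pE\tr B^4\lesssim s^3c^2+s^4c+s^{5/2}\|\Theta_3\|+s^2\|\Theta_4\| .
\end{equation}

\emph{The two spectral norms.} We use the graph matrix bound of Ahn, Medarametla
and Potechin \cite{AMP}; see also \cite[App.~A]{GJJPR}. It reads as follows. Fix
a simple bipartite graph without isolated vertices, with ``row'' vertices on one
side and ``column'' vertices on the other. Fix also two disjoint tuples of
vertices. Label the row vertices injectively by $\{1,\dots,M\}$ and the column
vertices injectively by $\{1,\dots,c\}$, and multiply the entries of $G$ along
the edges. The sums of these products over all labelings with prescribed values on
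the two tuples form a matrix. Give a set of vertices the weight
$M^{\#\mathrm{row}}c^{\#\mathrm{column}}$. Then, outside an event of arbitrarily
small inverse polynomial probability, the squared spectral norm of this matrix is
$\lesssim\mathsf w/\mathsf w_0$. Here $\mathsf w$ is the weight of all the
vertices, and $\mathsf w_0$ is the least weight of a set that meets every path
from one tuple to the other.

The graph of $\Theta_3$ is a six-cycle. A separating set contains a row vertex or
both neighbors of $i$, so $\mathsf w_0\ge M$ and $\|\Theta_3\|^2\lesssim M^2c^3$.
For $\Theta_4$, the trace equals
\[
 \sum G_{ia_1}G_{ia_2}G_{pa_2}G_{pa_3}G_{ja_3}G_{ja_4}G_{qa_4}G_{qa_1},
\]
where cyclically consecutive $a_t$ are distinct. We split the sum into three
cases.
\begin{itemize}
\item All $a_t$ are distinct. A separating set contains two row vertices, or one
row and two column vertices, or four column vertices. Thus
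$\mathsf w_0\ge M^2$, while $\mathsf w=M^4c^4$.
\item Exactly one of $a_1=a_3$ and $a_2=a_4$ holds. A separating set with fewer
than two row vertices contains the merged vertex and one vertex from each of two
further disjoint paths. Thus $\mathsf w_0\ge\min\{M^2,c^3\}$, while
$\mathsf w=M^4c^3$.
\item Both equalities hold. The graph is complete bipartite, so
$\mathsf w_0\ge\min\{M^2,c^2\}$, while $\mathsf w=M^4c^2$.
\end{itemize}
Since $M\le c^2$, each ratio $\mathsf w/\mathsf w_0$ is at most $M^2c^4$. Hence
$\|\Theta_4\|\lesssim Mc^2$. Because $s\le3c$ and $s\le M$, every term in
\eqref{eq:total} is $\lesssim s^2Mc^2$. This proves \eqref{eq:cert}.
\end{proof}

\end{document}
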